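# Sharp Margin Bounds for Nearest Prototype Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

*Learning Vector Quantization* (LVQ) labels a point by the nearest of $K$ prototypes. Crammer, Gilad-Bachrach, Navot and Tishby bounded its generalization error through the hypothesis margin, with a complexity term that is quadratic in $K$ for two classes and exponential in the number of classes. For data of radius $R$ and margin $\theta$ we prove a bound with complexity $O(K\log K\cdot R^2/\theta^2)$ for any number of classes. It holds for a larger margin, measured to the bisectors between prototypes, and puts no restriction on the prototypes. A matching lower bound determines the joint dependence on $K$, the dimension, the margin, the sample size and the margin error, once the dimension and $R^2/\theta^2$ are at least logarithmic. We also show that the bound is false for the exact distance to the decision boundary, and that smoothing the classifier restores it up to an additive $K\log^2K$.

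## 1 Introduction

Kohonen's LVQ [2] is a standard way of learning a nearest neighbor rule with few reference points. Crammer et al. [1] gave it a margin based guarantee. Suppose there are $k$ prototypes in each of $|\mathcal Y|$ classes, and $m$ examples in a ball of radius $R$ in $\mathbb R^n$. Their main theorem states that the generalization error exceeds the fraction of examples with hypothesis margin below $\theta$ by at most

$$\sqrt{\frac8m\Big(d_0\log^2\frac{32m}{\theta^2}+\log\frac4\delta\Big)},\qquad d_0=\min\Big(n+1,\frac{64R^2}{\theta^2}\Big)\,2k^{|\mathcal Y|}\log ek^2. \tag{1}$$

The proof pays separately for the bisecting hyperplane of each pair of prototypes with different labels.

Later margin bounds mostly use the gap between *squared* distances and need bounded prototypes, as in Hammer, Strickert and Villmann [3]. The strongest tool of this kind that we know is due to Attias and Kontorovich [4]. They show that max-min combinations of $K$ bounded affine functions have fat-shattering dimension $O(K\log K/\gamma^2)$ at scale $\gamma$; see [5] for optimal uniform convergence from such estimates. A hypothesis margin $\theta$ guarantees a squared gap of order only $\theta^2$, so a direct application gives $K\log K\cdot R^4/\theta^4$. A large distance to the bisectors guarantees no squared gap at all. Without margins, Anthony [6] showed that the VC dimension is $\Theta(Kn\log K)$ for $n\ge4$. For a single halfspace, the tight dimension free bound is due to Larsen and Schalburg [7], with the lower bound from [8].

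We return to the bisectors, but pay for only $2K$ of them. These are chosen so that every other bisector is a combination of them with a coefficient vector of Euclidean norm at most one. Gaussian noise on the chosen bisectors, as in PAC-Bayesian analysis [9], then perturbs every bisector slightly, however close its two prototypes are. The nearest relatives of this argument are in metric compression. Indyk and Wagner [10] store all pairwise distances to small relative error in nearly linear space. The interplay of dimension and accuracy in our bound has the form found by Alon and Klartag [11] for storing inner products.

**Summary of the Results** Section 2 fixes the model and section 3 compares three margins. Section 4 states the improved bound (theorem 1) and the matching lower bound (theorem 2). Section 5 treats the distance to the decision boundary. For this margin the prototype classifier needs $\Omega(K^2)$ examples (theorem 3), whereas a smoothed version needs a nearly linear number (theorem 4). All proofs are in the appendices.

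## 2 Problem Setting

Instances lie in $\mathbb R^n$. We allow $n=\infty$, meaning $\ell_2$, so that kernels are covered. There are $K$ prototypes $\mu=(\mu_1,\dots,\mu_K)$, and prototype $j$ has a fixed label $\mathrm{lab}(j)\in\mathcal Y$. There are at least two classes, and each has a prototype. In the notation of (1), $K=k|\mathcal Y|$.

The nearest prototypes to $x$ are those with the highest *score*
$$f_j(x)=\langle\mu_j,x\rangle+b_j,\qquad b_j=-\|\mu_j\|^2/2 .$$
The cell of $\mu_j$ is $V_j=\{x: f_j(x)\ge f_i(x)\text{ for all }i\}$. We say that $\mu$ *errs* on $(x,y)$ if $x\in V_j$ for some $j$ with $\mathrm{lab}(j)\neq y$, so ties count as errors. The probability of an error under a distribution $\mathcal D$ is $e_{\mathcal D}(\mu)$.

The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Logarithms are natural unless a base is shown. We adopt the usual measurability conventions for suprema.

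## 3 Margins

Two margins are considered in [1]. The *hypothesis margin* and the *sample margin* of $(x,y)$ are
$$\mathrm{hyp}_\mu(x,y)=\tfrac12\Big(\min_{\mathrm{lab}(j)\ne y}\|x-\mu_j\|-\min_{\mathrm{lab}(i)=y}\|x-\mu_i\|\Big),\qquad \mathrm{samp}_\mu(x,y)=\min_{\mathrm{lab}(j)\ne y}\mathrm{dist}(x,V_j).$$

Between them lies a quantity known as a robustness certificate for nearest neighbor rules [12, 13]. Put $\ell_{ij}=\|\mu_i-\mu_j\|$, or $\ell_{ij}=1$ if the two prototypes coincide. The *bisector margin* is
$$\mathrm{bis}_\mu(x,y)=\min_{\mathrm{lab}(j)\ne y}\ \max_{\mathrm{lab}(i)=y}\ \frac{f_i(x)-f_j(x)}{\ell_{ij}} .$$
For distinct prototypes, the ratio is the signed distance from $x$ to their bisector.

**Lemma 1** *Let $\theta>0$. If $\mathrm{hyp}_\mu(x,y)\ge\theta$ then $\mathrm{bis}_\mu(x,y)\ge\theta$. If $\mathrm{bis}_\mu(x,y)\ge\theta$ then $\mathrm{samp}_\mu(x,y)\ge\theta$.*

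Given a sample and $\theta$, let $\alpha^{\rm hyp}(\mu),\alpha^{\rm bis}(\mu),\alpha^{\rm samp}(\mu)$ be the fractions of examples whose respective margin is below $\theta$. By lemma 1, $\alpha^{\rm samp}\le\alpha^{\rm bis}\le\alpha^{\rm hyp}$.

The margins can differ greatly. Place prototypes with alternating labels along a line at spacing $h$. Put $x$ at distance one from the line, above a prototype of its own class. Its bisector margin is $h/2$, and its hypothesis margin is at most $h^2/4$.

To select representative bisectors we use a known property of matrices of maximal volume, also called volumetric spanners [14, 15].

**Lemma 2** *Let $\mathcal V$ be a compact spanning subset of $\mathbb R^p$, where $p\le K$. There is a $2K\times p$ matrix $B$ with rows in $\mathcal V$ such that $A=B^TB$ is invertible and $v^TA^{-1}v\le1$ for all $v\in\mathcal V$.*

## 4 A Sharp Margin Based Generalization Bound

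Fix $0<\theta\le R$ and write $\Gamma=R^2/\theta^2$. The bound has a parameter $\tau\in(0,1]$, which is the error level at which it is to be used. Define

$$L=\log\frac K\tau,\qquad d(\tau)=KL+Kn\,\min\Big\{L,\ \log\Big(1+\frac{\Gamma L}{n}\Big)\Big\}. \tag{2}$$

For $n=\infty$ the second term is its limit, $K\Gamma L$.

**Theorem 1** *Suppose that:*

- *$\mathcal D$ is a distribution on $\{x:\|x\|\le R\}\times\mathcal Y$.*
- *$S$ consists of $m$ independent draws from $\mathcal D$.*
- *$0<\delta<1$.*

*Then with probability at least $1-\delta$, for all $\mu$ and all $\tau\in(0,1]$,*

$$e_{\mathcal D}(\mu)\le\alpha^{\rm bis}(\mu)+C\left(\sqrt{\big(\alpha^{\rm bis}(\mu)+\tau\big)\frac{d(\tau)+\log(1/\delta)}m}+\frac{d(\tau)+\log(1/\delta)}m\right). \tag{3}$$

*In particular,*

$$e_{\mathcal D}(\mu)\le\alpha^{\rm bis}(\mu)+C\sqrt{\frac{d(1)+\log(1/\delta)}m},\qquad d(1)\le 2K\log K\cdot\min\Big(n,\frac{R^2}{\theta^2}\Big). \tag{4}$$

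Several comparisons with (1) follow. First, $k^{|\mathcal Y|}\log ek^2$ is replaced by $k|\mathcal Y|\log(k|\mathcal Y|)$, the factor $\log^2(32m/\theta^2)$ disappears, and $\alpha^{\rm hyp}$ is replaced by the smaller $\alpha^{\rm bis}$. The labels of the prototypes may also be learned, since a union bound over them costs only $K\log K\le d(\tau)$.

Second, dimension and margin together give more than the better of the two alone. For $n=\Gamma\ge\log K$ and large $K$, the right side of the estimate for $d(1)$ in (4) is of order $Kn\log K$, as is the VC dimension. In fact $d(1)\asymp Kn\log\log K$.

Third, (3) gives fast rates. If $\alpha^{\rm bis}(\mu)=0$, the error is $O(\tau^*+\log(1/\delta)/m)$, where $\tau^*$ solves $m\tau=d(\tau)$.

The next theorem shows that these rates cannot be improved, even for the hypothesis margin and bounded prototypes.

**Theorem 2** *Suppose that:*

- *The labels of the $K$ prototypes are arbitrary, as in section 2.*
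- *$\tau\in(0,1]$, $n\ge C\log(K/\tau)$ and $\Gamma\ge C\log K$.*

*Then there is a distribution $\mathcal D$ on the ball of radius $R$ with the following property. For every $m$, with probability at least $1/2$, some $\mu$ with all $\|\mu_j\|\le2R$ has $\alpha^{\rm hyp}(\mu)\le\tau$ and*
$$e_{\mathcal D}(\mu)\ge\alpha^{\rm hyp}(\mu)+c\min\Big\{\tau,\sqrt{\tau d(\tau)/m}\Big\}.$$
*If $m\le c\,d(\tau)/\tau$, one can take $\alpha^{\rm hyp}(\mu)=0$.*

Under these conditions, at constant confidence and for $m\ge d(\tau)/\tau$, the worst generalization gap among classifiers with margin error at most $\tau$ is therefore $\Theta(\sqrt{\tau d(\tau)/m})$. With no margin errors it is $\Theta(\tau^*)$. Both statements hold for the hypothesis margin and for the bisector margin.

For $k=1$, expression (1) does not depend on $|\mathcal Y|$, which theorem 2 rules out. The proof in [1] is written for two classes.

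## 5 The Sample Margin and Smoothing

### 5.1 The Prototype Classifier

It is natural to ask whether theorem 1 holds for the largest of the three margins. It does not, because a thin cell can contain many test points while staying far from all training points.

**Theorem 3** *Let $q\ge1$ be an integer, $K=3q+1$, $n=2q+1$, $R=\sqrt2$ and $\theta=1/2$. There are binary prototype labels and a distribution $\mathcal D$ on the ball of radius $R$ such that, for every sample of size $m\le q^2/2$, some $\mu$ has $\alpha^{\rm samp}(\mu)=0$ and $e_{\mathcal D}(\mu)\ge1/2$.*

Here $d(1)=O(K\log K)$, yet $\Omega(K^2)$ examples are needed.

### 5.2 The Smoothed Classifier

Thin cells can be outvoted. In the spirit of randomized smoothing [16], we add Gaussian noise to the scores and predict the label most likely to win. With a suitable covariance, this preserves every prediction made with sample margin $\theta$.

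**Theorem 4** *To every $\mu$ one can assign a classifier $\bar\mu$, depending only on $\mu$, $R$ and $\theta$, such that:*

- *$\bar\mu(x)=y$ whenever $\|x\|\le R$ and $\mathrm{samp}_\mu(x,y)\ge\theta$.*
- *In the setting of theorem 1, with probability at least $1-\delta$, for all $\mu$,*
$$\Pr_{\mathcal D}[\bar\mu(x)\ne y]\le\alpha^{\rm samp}(\mu)+C\sqrt{\frac{d(1)+K\log^2K+\log(1/\delta)}m}.$$

For two classes, the lower bound of theorem 2 applies to every assignment with the first property (appendix B.3). So theorem 4 is optimal whenever theorem 2 applies with $\tau=1$ and $d(1)\ge K\log^2K$. This includes the dimension free case with $\Gamma\ge C\log K$.

## 6 Conclusions and Further Research

The hypothesis margin and the bisector margin have the same worst case statistical cost, given by (2), although the second can be much larger. The sample margin costs polynomially more, unless the classifier is smoothed.

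Some questions remain. We do not claim that (2) is sharp below the logarithmic thresholds of theorem 2, and we have not optimized constants. We do not know whether the term $K\log^2K$ in theorem 4 is necessary, or whether the covariance used there can be found efficiently. The exact cost of the sample margin without smoothing is also open.

## References

[1] K. Crammer, R. Gilad-Bachrach, A. Navot, and N. Tishby. Margin analysis of the LVQ algorithm. *NIPS*, 2002.

[2] T. Kohonen. *Self-Organizing Maps*. Springer, 1995.

[3] B. Hammer, M. Strickert, and T. Villmann. On the generalization ability of GRLVQ networks. *Neural Processing Letters*, 21, 2005.

[4] I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.

[5] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.

[6] M. Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094.

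[7] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

[8] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.

[9] D. McAllester. Simplified PAC-Bayesian margin bounds. *COLT*, 2003.

[10] P. Indyk and T. Wagner. Near-optimal (Euclidean) metric compression. *SODA*, 2017.

[11] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[12] L. Wang, X. Liu, J. Yi, Z.-H. Zhou, and C.-J. Hsieh. Evaluating the robustness of nearest neighbor classifiers: a primal-dual perspective. arXiv:1906.03972.

[13] V. Voráček and M. Hein. Provably adversarially robust nearest prototype classifiers. *ICML*, 2022.

[14] A. Mikhalev and I. V. Oseledets. Rectangular maximum-volume submatrices and their applications. arXiv:1502.07838.

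[15] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

[16] J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[17] P. Goldberg and M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[18] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

[19] P. Klein and N. E. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44, 2015.

[20] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

[21] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30, 2007.

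[22] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 2002.

## A Lemmas on Margins and Bisectors

**Proof of lemma 1:** Write $r_i=\|x-\mu_i\|$. Let $i$ be the nearest prototype with label $y$, and let $j$ have another label. If $r_j-r_i\ge2\theta$, then $\mu_i\ne\mu_j$ and $\ell_{ij}\le r_i+r_j$. Hence
$$\frac{f_i(x)-f_j(x)}{\ell_{ij}}=\frac{r_j^2-r_i^2}{2\ell_{ij}}\ge\frac{r_j-r_i}2\ge\theta .$$
For the second claim, each function $(f_i-f_j)/\ell_{ij}$ is 1-Lipschitz and is nonpositive on $V_j$. □

**Proof of lemma 2:** We recall the exchange argument. Choose the rows, with repetitions allowed, to maximize $\det A$. The maximum is positive. Given $v\in\mathcal V$, put $A'=A+vv^T$, and let $w$ range over the $2K$ rows and $v$. Then
$$\det(A'-ww^T)=(1-w^TA'^{-1}w)\det A'.$$
By maximality, $w=v$ minimizes $w^TA'^{-1}w$. These $2K+1$ numbers sum to $p$, so $v^TA'^{-1}v\le1/2$. By the Sherman–Morrison formula, $v^TA'^{-1}v=h/(1+h)$ with $h=v^TA^{-1}v$. Thus $h\le1$. □

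## B Analysis of Prototype Classifiers

We first bound the packing numbers of a surrogate margin, and then convert them into theorem 1. The other three theorems follow in order.

### B.1 Packing Numbers

**Definition 1** *Let $\Phi$ be a class of $[0,1]$-valued functions of labeled points in the ball of radius $R$. Then $P_\Phi(\gamma,\epsilon)$ is the supremum of the sizes of families in $\Phi$ for which, on some finite sequence of points, every two members differ by more than $\gamma$ at more than an $\epsilon$ fraction of the sequence.*

We use Warren's theorem in the form given in [17]: $N\ge p$ polynomials of degree at most $\Delta\ge1$ on $\mathbb R^p$ realize at most $(8e\Delta N/p)^p$ sign vectors in $\{-,0,+\}^N$. The next lemma combines it with Dudley's sampling argument [18].

**Lemma 3** *Attach $N$ polynomials of degree at most $\Delta$ on $\mathbb R^p$ to each point of a finite sequence, and let $0<\epsilon\le1$. Suppose that every two of $P$ parameter vectors give different sign vectors at more than an $\epsilon$ fraction of the points. Then $\log P\le2p\log(24e\Delta N/\epsilon)$.*

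**Proof:** We may assume that $h=(\log P)/p\ge1$. Draw $\lceil2ph/\epsilon\rceil\le3ph/\epsilon$ points independently and uniformly. A given pair agrees on all of them with probability at most $P^{-2}$, so some draw distinguishes all pairs. Warren's theorem gives $e^h\le24e\Delta Nh/\epsilon$. Now use $h\le e^{h/2}$. □

**Lemma 4** *Let $n<\infty$, and let $U$ be a $2K\times n$ matrix with rows of norm at most one. On such matrices, put $Q_U=\mathcal N(U,\sigma^2I)$ and $\Pi=\mathcal N(0,(\sigma^2+1/n)I)$. Then*
$$\mathrm{KL}(Q_U\|\Pi)\le\kappa:=Kn\log\Big(1+\frac1{n\sigma^2}\Big).$$
*Moreover, $Q_U(E)\ge1/2$ implies $\Pi(E)\ge e^{-2\kappa}/4$.*

**Proof:** The divergence equals
$$\kappa+\frac12\Big(\frac{2Kn\sigma^2+\|U\|_F^2}{\sigma^2+1/n}-2Kn\Big),$$
and $\|U\|_F^2\le2K$. By data processing, the divergence is at least $Q_U(E)\log(1/\Pi(E))-\log2$. □

We only apply lemma 4 to the action of $U$ on a finite sample. If $n=\infty$, we first project the rows onto a finite dimensional subspace containing the sample. Then $\kappa\le K/\sigma^2$, as the limiting convention in (2) requires.

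We now define the surrogate margin. Let $\chi_{ij}=e_i-e_j\in\mathbb R^{K-1}$, with the convention $e_K=0$. Given $\mu$, apply lemma 2 to $\{\chi_{ij}/\ell_{ij}:i\ne j\}$ and fix the resulting $B$ and $A$. Let $M$ have rows $\mu_i-\mu_K$ for $i<K$, and set
$$U=BM,\qquad a_{ij}=BA^{-1}\chi_{ij},\qquad\rho_{ij}=\|a_{ij}\|=\big(\chi_{ij}^TA^{-1}\chi_{ij}\big)^{1/2}.$$
The rows of $U$ have the form $(\mu_i-\mu_j)/\ell_{ij}$, so their norms are at most one. Also
$$U^Ta_{ij}=\mu_i-\mu_j,\qquad0<\rho_{ij}\le\ell_{ij}. \tag{5}$$

For a $2K\times n$ matrix $Z$, let $\phi_{\mu,Z}(x,y)$ be the number
$$\min_{\mathrm{lab}(j)\ne y}\ \max_{\mathrm{lab}(i)=y}\ \frac{\langle a_{ij},Zx\rangle+b_i-b_j}{\theta\rho_{ij}}$$
clipped to $[0,1]$. Put $\phi_\mu=\phi_{\mu,U}$. For $Z=U$ the numerator is $f_i(x)-f_j(x)$, so (5) gives
$$\mu\text{ errs on }(x,y)\ \Rightarrow\ \phi_\mu(x,y)=0,\qquad\mathrm{bis}_\mu(x,y)\ge\theta\ \Rightarrow\ \phi_\mu(x,y)=1. \tag{6}$$

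**Lemma 5** *Let $\Phi=\{\phi_\mu\}$, $0<\gamma,\epsilon\le1$ and $\Lambda=\log(K/\epsilon)$. Then*
$$\log P_\Phi(\gamma,\epsilon)\lesssim Kn\log\Big(1+\frac{\Gamma\Lambda}{n\gamma^2}\Big)+K\Lambda+K\log\frac1\gamma .$$

**Proof:** Take $P$ functions that are separated on a sequence as in definition 1. Choose $\sigma$ by
$$\sigma^{-2}=32\,\Gamma\gamma^{-2}\log(16K^2/\epsilon).$$
Call $Z$ *good* for $\mu$ if $|\phi_{\mu,Z}-\phi_\mu|\le\gamma/4$ on all but an $\epsilon/4$ fraction of the sequence.

For $Z\sim Q_U$, the variable $\langle a_{ij},(Z-U)x\rangle/(\theta\rho_{ij})$ is a centered Gaussian of variance at most $\sigma^2\Gamma$. Its absolute value exceeds $\gamma/4$ with probability at most $\epsilon/(8K^2)$. A union bound over pairs and Markov's inequality show that $Z$ is good with probability at least $1/2$. By lemma 4, each good set has $\Pi$-measure at least $e^{-2\kappa}/4$. Hence a single $Z$ is good for $P'\ge Pe^{-2\kappa}/4$ members of the family. Fix this $Z$. The corresponding functions $\phi_{\mu,Z}$ differ pairwise by more than $\gamma/2$ at more than an $\epsilon/2$ fraction of the points.

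The rows of $B$ are $t_r\chi_{i_rj_r}$ for $r\le2K$. There are at most $K^{4K}$ lists of pairs $(i_r,j_r)$. Fix the most frequent list. Then $\phi_{\mu,Z}$ depends only on the $3K$ real parameters $(t,b)$.

If two values in $[0,1]$ differ by more than $\gamma/2$, there is a multiple $h\in(0,1]$ of $\gamma/2$ such that exactly one of them is at least $h$. Since $\det A>0$, the truth of $\phi_{\mu,Z}(x,y)\ge h$ is determined by the signs of
$$F_{ij}=\det A\cdot\big(\langle a_{ij},Zx\rangle+b_i-b_j\big)\qquad\text{and}\qquad F_{ij}^2-h^2\theta^2(\det A)^2\rho_{ij}^2 .$$
By the adjugate formula for $A^{-1}$, these are polynomials in $(t,b)$ of degree at most $4K$. There are at most $3K^2/\gamma$ of them per point. Lemma 3 gives
$$\log P'\le4K\log K+CK\log\frac K{\gamma\epsilon}.$$
Finally, $\log P\le\log P'+2\kappa+\log4$. □

### B.2 From Packing to Generalization

A single cover would lose a logarithm of $m$. We use the double sample and a chain of covers, aligned so that consecutive approximations are close. Aligned covers serve the same purpose in [5].

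**Lemma 6** *Let $0<\tau\le1$, $\gamma_l=4^{-l}/5$ and $\epsilon_l=64^{-l}\tau$. Suppose that $D\ge1$ and $\log P_\Phi(\gamma_l,\epsilon_l)\le(l+1)16^lD$ for all $l\ge0$. Put $u=D+\log(1/\delta)$. With probability at least $1-\delta$, every $\phi\in\Phi$ satisfies*
$$\Pr_{\mathcal D}[\phi=0]\le\hat\alpha+C\Big(\sqrt{(\hat\alpha+\tau)u/m}+u/m\Big),$$
*where $\hat\alpha$ is the fraction of the sample on which $\phi<1$.*

**Proof:** Fix $2m$ labeled points, arranged in $m$ pairs. All sets below are sets of indices of these points. For each $l$, fix a maximal $(\gamma_l,\epsilon_l)$-separated family. Every $\phi$ has an approximation $\phi_l$ in this family with $|\phi-\phi_l|\le\gamma_l$ outside a set $N_l$ of size at most $2m\epsilon_l$. Define $E_{-1}=\emptyset$ and
$$E_l=\big(E_{l-1}\cup\{\phi_l\le2\gamma_l\}\big)\setminus\{\phi_l\ge1-2\gamma_l\}.$$
Outside $N_l$, the set $E_l$ contains $\{\phi\le\gamma_l\}$ and avoids $\{\phi\ge1-\gamma_l\}$.

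Let $l\ge1$, and take an index outside $N_l\cup N_{l-1}$. If $\phi_l\le2\gamma_l$ there, then $\phi\le3\gamma_l\le\gamma_{l-1}$, so the index is already in $E_{l-1}$. Likewise, if $\phi_l\ge1-2\gamma_l$, it is already outside $E_{l-1}$. Therefore
$$E_l\triangle E_{l-1}\subseteq N_l\cup N_{l-1},\qquad|E_l\triangle E_{l-1}|\le4m\epsilon_{l-1}.$$
The sets $N_l$ are eventually empty. So $E_l$ stabilizes at a set $E$ with
$$\{\phi=0\}\subseteq E\subseteq\{\phi<1\},\qquad|E_0|\le|E|+5m\tau .$$

Split each pair at random between $S$ and $S'$, and put $X(F)=|F\cap S'|-|F\cap S|$. For fixed sets $F,F'$, Hoeffding's inequality gives
$$\Pr\Big[X(F)-X(F')>2\sqrt{|F\triangle F'|\,v}\Big]\le e^{-v}.$$
As $\phi$ varies, the pair $(E_{l-1},E_l)$ is determined by $\phi_0,\dots,\phi_l$. It thus takes at most $\exp(2(l+1)16^lD)$ values. Use $v=4(l+1)16^lu$ at level $l$. The total failure probability is at most $\delta\sum_{l\ge0}e^{-2(l+1)}\le\delta/2$. Outside this event, for every $\phi$,
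$$X(E)\le4\sqrt{|E_0|u}+64\sum_{l\ge1}\sqrt{(l+1)4^{-l}m\tau u}\ \lesssim\ \sqrt{(|E|+m\tau)u}.$$
We have $|E|=2|E\cap S|+X(E)$ and $|E\cap S|\le m\hat\alpha$. Solving the resulting quadratic inequality for $X(E)$ gives
$$|\{\phi=0\}\cap S'|\le m\hat\alpha+C'\big(\sqrt{m(\hat\alpha+\tau)u}+u\big). \tag{7}$$
By exchangeability, (7) holds for all $\phi$ with probability at least $1-\delta/2$ over two independent samples.

Suppose that some $\phi$ violates the lemma on $S$ with $C=C'+1$. A binomial variable is at least its mean minus one with probability at least $1/2$. Since $u\ge1$, this $\phi$ violates (7) with probability at least $1/2$ over $S'$. Such samples $S$ therefore have probability at most $\delta$. □

**Proof of theorem 1:** Fix $\tau$, and note that $\log(K/\epsilon_l)\le(6l+1)L$.

Suppose first that $n=\infty$ or that the minimum in (2) is its second argument. Lemma 5 and the inequality $\log(1+ab)\le a\log(1+b)$ for $a\ge1$ verify the hypothesis of lemma 6 with $D=Cd(\tau)$. Together with (6), this proves (3) for this $\tau$.

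Otherwise, let $\phi_\mu$ be the indicator that $\mu$ does not err. At each point it is determined by the signs of at most $K^2$ quadratic polynomials in the $Kn$ coordinates of $\mu$, as in [6]. Lemma 3 gives $\log P_\Phi(\gamma,\epsilon)\lesssim Kn\log(K/\epsilon)$, so lemma 6 again applies with $D=Cd(\tau)$. In this case (3) holds even with the training error in place of $\alpha^{\rm bis}$.

For uniformity in $\tau$, apply the result to each $\tau=2^{-l}$ with failure probability $2^{-l-1}\delta$. The extra term $(l+1)\log2$ is at most $d(2^{-l})$. A general $\tau$ is rounded up to a power of two, which does not increase $d(\tau)$. Finally, (4) follows by taking $\tau=1$ and using $e_{\mathcal D}\le1$. □

### B.3 The Lower Bound

Assume the conditions of theorem 2 with $C$ large, and scale so that $R=1$. If $n=\infty$, pass to a finite dimension of at least $\max(\Gamma,C)L$. This changes $d(\tau)$ by at most a constant factor.

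Choose a class $y$ with at most $K/2$ prototypes, and call the prototypes of the other classes *rivals*. In this subsection, $k$ is the largest power of two not exceeding $K/2$.

**Lemma 7** *Let $q\ge2$ be an integer with $\log q\asymp L$. There are integers $T,p\ge1$, a number $\eta\in(0,1]$, and unit vectors $v_1,\dots,v_q\in\mathbb R^p$ with pairwise inner products at most $1-\eta$, such that*
$$Tp\le n/2,\qquad\eta/\sqrt T\ge24\theta,\qquad KTL\gtrsim d(\tau).$$

**Proof:** Put $\beta=\Gamma L/n$, $\lambda=\log_2q$, and
$$s=\max\{1,\min\{\lambda,\tfrac18\log_2\beta\}\},\qquad p=\lceil\lambda/s\rceil+1\le3\lambda/s .$$
By comparing volumes, a maximal $2^{-s}$-separated subset of the unit ball of $\mathbb R^{p-1}$ has at least $2^{s(p-1)}\ge q$ points. Lifting them to the unit sphere of $\mathbb R^p$ does not decrease distances. This gives the vectors, with $\eta=4^{-s}/2$.

The first two inequalities hold whenever $T$ is at most
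$$T_0=\min\Big\{\frac{ns}{6\lambda},\frac\Gamma{2304\cdot16^s}\Big\}\asymp\frac nL\min\{s,\beta16^{-s}\}.$$
If $\beta\le256$, then $s=1$ and $T_0L\asymp n\min\{1,\beta\}$. If $\beta>256$, then $\beta16^{-s}\ge16^s\ge s$, so $T_0L\asymp ns$. In both cases
$$T_0L\gtrsim n\min\{L,\log(1+\beta)\},\qquad T_0\gtrsim\min\{n/L,\Gamma\}.$$
The second estimate gives $T_0\ge1$ when $C$ is large. Take $T=\lfloor T_0\rfloor$. □

Let $1\le r\le\log_2K$ be an integer. Our assumptions give $r+1\le n/2$ and $1/\sqrt r\ge24\theta$. In $\mathbb R^r\oplus(\mathbb R^p)^T\oplus\mathbb R\subseteq\mathbb R^n$, define the unit vectors
$$x_{i,t,j}=\tfrac1{\sqrt2}\big(e_i,\ v_j\text{ in block }t,\ 0\big),\qquad i\le r,\ t\le T,\ j\le q .$$
Give these points and the origin the label $y$.

**Lemma 8** *Take any words $\omega_1,\dots,\omega_k\in\{0,1\}^r$ and any maps $\pi_1,\dots,\pi_T:\{1,\dots,k\}\to\{0,\dots,q\}$. There are prototypes of norm at most $\sqrt3$ that err on $x_{i,t,j}$ exactly when some $a$ has $\omega_a(i)=1$ and $\pi_t(a)=j$. All the other points, including the origin, have hypothesis margin at least $\theta$.*

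**Proof:** Put $v_0=0$ and
$$w_a=\Big(\frac{\omega_a}{\sqrt{2r}},\frac{(v_{\pi_t(a)})_{t\le T}}{\sqrt{2T}}\Big),\qquad H=\frac1{2\sqrt r}+\frac1{2\sqrt T}\in[12\theta,1].$$
Then $\|w_a\|\le1$. The inner product $\langle w_a,x_{i,t,j}\rangle$ equals $H$ if $\omega_a(i)=1$ and $\pi_t(a)=j$. Otherwise it is at most $H-12\theta$, as is the inner product with the origin.

Place rival $a$ at $(w_a,\sqrt{3-\|w_a\|^2})$, and put any surplus rivals on top of the first. Place all prototypes of class $y$ at $(0,\sqrt{3-2(H-6\theta)})$. The squared distances from one of our points $x$ are, respectively,
$$\|x\|^2+3-2\langle w_a,x\rangle\qquad\text{and}\qquad\|x\|^2+3-2(H-6\theta).$$
They are at most 6. For the nearest rival, they differ by at least $12\theta$ in the required direction. So the distances differ by at least $12\theta/(2\sqrt6)>2\theta$. □

With two classes, each misclassified point has hypothesis margin at least $\theta$ for the other label. Any $\bar\mu$ with the first property of theorem 4 therefore agrees with $\mu$ on all these points. This justifies the remark after that theorem.

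**Proof of theorem 2:** Put $g_0=2^{42}$ and $g_1=\lceil g_0/\tau\rceil$. We first find $N$ disjoint groups of $g$ points each, where $g_0\le g\le g_1$ and $N\log g\gtrsim d(\tau)$. They will have the property that every choice of at most one point per group is the exact error set, within the groups, of some $\mu$ from lemma 8.

*Case $g_1\ge K$.* Take $g=g_1$, $q=kg$, $r=1$ and all $\omega_a=1$. Then $\log q\asymp L$ and $\log g\ge L/2$. Divide $\{1,\dots,q\}$ into $k$ intervals of length $g$. Group $(t,a)$ consists of the points $x_{1,t,j}$ with $j$ in interval $a$. The value $\pi_t(a)$ selects one point of this group, or none if it is zero. There are $N=kT$ groups, and $N\log g\gtrsim KTL\gtrsim d(\tau)$.

*Case $g_1<K$.* Now $L\le2\log K$. Take $q=k$ and $r=\log_2k\ge41$, so that $\log q\asymp L$. Let the words list all of $\{0,1\}^r$. For fixed $t$, different permutations $\pi_t$ of $\{1,\dots,k\}$ give different error patterns on the $kr$ points $x_{i,t,j}$. There are $k!\ge2^{kr/2}$ permutations, while $\sum_{l\le kr/10}\binom{kr}l\le2^{0.47kr}$. By Sauer's lemma, at least $kr/10\ge g_0$ of these points are shattered. The maps $\pi_t$ can be chosen separately, so at least $Tkr/10\gtrsim KTL$ points are shattered in all. Divide them into groups of size $g=g_0$, discarding the remainder.

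We now make the classifier err on rarely sampled points, as is usual in such lower bounds [8]. Give every grouped point probability $p_0=1/(Ng_1)$, and put the remaining mass at the origin. Let $X\sim\mathrm{Bin}(m,p_0)$ count the occurrences of a grouped point.

The reverse Chernoff bound [19] states that, for $p_0,\zeta\in(0,1/2]$ with $\zeta^2mp_0\ge3$,
$$\Pr[X\le(1-\zeta)mp_0]\ge e^{-9\zeta^2mp_0}.$$
If $mp_0\ge\frac49\log g$, apply it with $\zeta^2=\log g/(9mp_0)$, noting that $\log g\ge27$. Otherwise put $\zeta=1$ and use $\Pr[X=0]\ge e^{-2mp_0}$. In both cases a point is *rare*, meaning $X\le(1-\zeta)mp_0$, with probability at least $1/g$.

Multinomial counts are negatively associated [20], so $\Pr[X_i>a\text{ for all }i]\le\prod_i\Pr[X_i>a]$. Each group thus contains a rare point with probability at least $1-1/e$. By Markov's inequality, with probability at least $1/2$, at least $N/4$ groups do. Let $\mu$ err on one rare point from each such group. Then
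$$\frac1{4g_1}\le e_{\mathcal D}(\mu)\le\frac1{g_1}\le\tau,\qquad\alpha^{\rm hyp}(\mu)\le(1-\zeta)e_{\mathcal D}(\mu).$$

The gap is at least $\zeta/(4g_1)$. For the first choice of $\zeta$, this is $\frac1{12}\sqrt{N\log g/(mg_1)}\gtrsim\sqrt{\tau d(\tau)/m}$. For the second, it is $\gtrsim\tau$ and $\alpha^{\rm hyp}(\mu)=0$. The second choice applies whenever $m<\frac49Ng_1\log g$, and hence whenever $m\le c\,d(\tau)/\tau$. □

### B.4 The Sample Margin

**Proof of theorem 3:** Let $\mathcal D$ be uniform on the $q^2$ points $x_{ab}=e_a+e_{q+b}\in\mathbb R^{2q}$, all labeled positive. Given a sample $S$, put $J_a=\{a\}\cup\{q+b:x_{ab}\notin S\}$. Consider $2q+1$ positive and $q$ negative affine scores:
$$F_0=0,\qquad F_l(z)=-2qz_l\quad(1\le l\le2q),\qquad G_a(z)=\tfrac14-\sum_{l\notin J_a}z_l\quad(1\le a\le q).$$
Write $F=\max_lF_l\ge0$. At an unseen point, $G_a(x_{ab})=1/4>0=F(x_{ab})$. So at least half of the points are misclassified.

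Let $x\in S$ and $\|z-x\|\le1/2$. For every $a$, some coordinate $l\notin J_a$ has $x_l=1$, and therefore $z_l\ge1/2$. Every other coordinate satisfies $-z_{l'}\le F(z)/(2q)$. Hence $G_a(z)\le F(z)-1/4$.

It remains to realize these scores by prototypes. Add one coordinate, equal to zero on the data. Represent the score $\langle w,z\rangle+b$ by the prototype $(w,h)$, where $h=\sqrt{H^2-\|w\|^2-2b}$ and $H$ is large. Its score at $(z,z')$ is $\langle w,z\rangle+b+hz'-H^2/2$. The predictions on the data are unchanged. For large $H$, all the values $h$ are within $1/4$ of each other. So the positive class wins strictly throughout the ball of radius $1/2$ around each sample point. □

For theorem 4 we need to exclude a distant cell using few of its facets. The argument is the classical center of gravity method. It rests on Grünbaum's inequality in the form of [21]: under a log-concave density, a halfspace containing the centroid has probability at least $1/e$.

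**Lemma 9** *Let $s\ge1$ be an integer. Suppose that an intersection of finitely many closed halfspaces contains no point of norm at most $\sqrt{2s}$. Then some at most $s$ of them have an intersection of standard Gaussian measure at most $(1-1/e)^s$.*

**Proof:** Start with the whole space. Suppose that the current intersection $E$ has measure greater than $(1-1/e)^s\ge e^{-s}$, and let $u$ be its Gaussian centroid. Jensen's inequality gives
$$e^{\|u\|^2}\le\mathbb E[e^{\langle u,g\rangle}\mid g\in E]\le e^{\|u\|^2/2+s}.$$
So $\|u\|\le\sqrt{2s}$, and one of the halfspaces excludes $u$. Adding it multiplies the measure by at most $1-1/e$. The process ends within $s$ steps. □

**Proof of theorem 4:** If $n<\infty$ and the minimum defining $d(1)$ equals $L$, take $\bar\mu=\mu$ with any tie breaking. The second case in the proof of theorem 1 gives the result. Otherwise set
$$s=\lceil6\log(5K)\rceil,\qquad\nu=\frac\theta{3\sqrt s},\qquad\sigma^2=\frac{\nu^2}{10R^2}=\frac1{90s\Gamma}.$$

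*The classifier.* We first make the prototypes linearly independent. Put $w_j=(\mu_j,\varepsilon e_j)\in\mathbb R^n\oplus\mathbb R^K$, and let $\tilde V_j$ be the cells of the scores $\langle w_j,\cdot\rangle+b_j$. For small $\varepsilon>0$, depending on $\mu$,
$$\|x\|\le R,\quad\mathrm{dist}(x,V_j)\ge\theta\quad\Longrightarrow\quad\mathrm{dist}((x,0),\tilde V_j)\ge\theta/2. \tag{8}$$
Indeed, $\max_if_i-f_j$ is positive on $\{z:\|z\|\le2R,\ \mathrm{dist}(z,V_j)\ge\theta/2\}$. Both this function and the distance depend only on the projection of $z$ onto the span of the prototypes. By compactness, the function is at least some $\Delta>0$ on that set, for all $j$. Within distance $\theta/2$ of $(x,0)$, the new coordinates change score differences by at most $\varepsilon\theta$. So any $\varepsilon<\Delta/\theta$ works.

Let $W$ have rows $w_j$. Apply lemma 2 to the compact set of $\lambda\in\mathbb R^K$ with at most $s+1$ nonzero entries and $\|W^T\lambda\|=1$. We obtain $B$ and $A=B^TB$ with
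$$\lambda^TA^{-1}\lambda\le\|W^T\lambda\|^2\quad\text{whenever }\lambda\text{ has at most }s+1\text{ nonzero entries.} \tag{9}$$

The *noisy scores* at $x$ are $f(x)+\nu Wg+\xi$. Here $g$ is standard Gaussian in the span of the $w_j$, and independently $\xi\sim\mathcal N(0,\sigma^2\|x\|^2A^{-1})$. Ties have probability zero. Let $p_\mu(x,y)$ be the probability that the winner's label differs from $y$, and let $\bar\mu(x)$ minimize $p_\mu(x,\cdot)$. Thus $\bar\mu(x)\ne y$ implies $p_\mu(x,y)\ge1/2$.

*Points with a large margin.* Let $\|x\|\le R$ and $\mathrm{samp}_\mu(x,y)\ge\theta$. We show that $p_\mu(x,y)\le1/4$, which proves the first claim of the theorem.

Fix $j$ with $\mathrm{lab}(j)\ne y$. For a set $I$ of prototypes, let
$$E_I=\{g: f_j(x)+\nu\langle w_j,g\rangle\ge f_i(x)+\nu\langle w_i,g\rangle\text{ for all }i\in I\}.$$
We have $\theta/(2\nu)>\sqrt{2s}$. So (8) and lemma 9 give a set $I$ with $|I|\le s$ and $\Pr[g\in E_I]\le(1-1/e)^s$.

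Put $J=I\cup\{j\}$. Let $v$ be the vector in the span of $\{w_i:i\in J\}$ with $\nu\langle w_i,v\rangle=\xi_i$ for $i\in J$. It is a centered Gaussian in dimension at most $s+1$, independent of $g$. A unit vector in this span is $W^T\lambda$ with $\lambda$ supported on $J$. By (9), $\langle W^T\lambda,v\rangle=\langle\lambda,\xi\rangle/\nu$ has variance at most $1/10$. Hence $\mathbb Ee^{\|v\|^2/2}\le0.9^{-(s+1)/2}$.

If $j$ wins, then $g+v\in E_I$. By the Cauchy–Schwarz inequality,
$$\Pr[g+v\in E_I\mid v]=\mathbb E_g\big[\mathbf 1_{E_I}(g)\,e^{\langle g,v\rangle-\|v\|^2/2}\big]\le\Pr[g\in E_I]^{1/2}e^{\|v\|^2/2}.$$
So $j$ wins with probability at most
$$(1-1/e)^{s/2}\,0.9^{-(s+1)/2}\le1.06\,e^{-s/6}\le\frac1{4K}.$$
Summing over $j$ gives $p_\mu(x,y)\le1/4$.

*Complexity.* Fix labeled points $z_1,\dots,z_m$, and let $\varsigma_1,\dots,\varsigma_m$ be independent uniform signs. Let $U$ be $B$ times the matrix with rows $\mu_j$. Its rows have norm at most one. For $Z\sim Q_U$, the noisy scores at each sample point have the law of
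$$A^{-1}B^TZx+b',\qquad b'=b+\nu Wg .$$

For fixed $Z$, let $\mathcal H_Z$ consist of the error indicators of all score maps of this form. Here $b'\in\mathbb R^K$ is arbitrary, and $B$ is any $2K\times K$ matrix of rank $K$ with at most $s+1$ nonzero entries per row. There are at most $K^{2K(s+1)}$ choices of positions for these entries, and then $O(Ks)$ real parameters. After multiplication by $\det A$, each comparison of two scores is the sign of a polynomial of degree at most $2K+1$.

By lemma 3, the $\epsilon$-packing number of $\mathcal H_Z$ in normalized Hamming distance has logarithm $O(Ks\log(K/\epsilon))$. Dudley's entropy integral therefore gives
$$\mathbb E_\varsigma Y_Z\lesssim\sqrt{mKs\log K},\qquad\text{where }Y_Z=\sup_{h\in\mathcal H_Z}\sum_i\varsigma_ih(z_i).$$

Put $Y'_Z=Y_Z-\mathbb E_\varsigma Y_Z$. Changing one sign changes $Y_Z$ by at most 2, so $\mathbb E_\varsigma e^{tY'_Z}\le e^{t^2m/2}$. By lemma 4 and the Donsker–Varadhan inequality, for all $\mu$ and $t>0$,
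$$t\,\mathbb E_{Z\sim Q_U}Y'_Z\le\kappa+\log\mathbb E_{Z\sim\Pi}e^{tY'_Z}.$$
The right side does not depend on $\mu$, and its expectation over the signs is at most $\kappa+t^2m/2$. Also $\sum_i\varsigma_ip_\mu(z_i)\le\mathbb E_{Z\sim Q_U}Y_Z$. Optimizing $t$, and using $\kappa\le Kn\log(1+90s\Gamma/n)\lesssim d(1)$, we get
$$\frac1m\mathbb E_\varsigma\sup_\mu\sum_i\varsigma_ip_\mu(z_i)\le\mathfrak R:=C\sqrt{\frac{d(1)+K\log^2K}m}.$$

Finally, apply the Rademacher margin bound [22] with the 4-Lipschitz ramp that rises from 0 at $1/4$ to 1 at $1/2$. With probability at least $1-\delta$, for all $\mu$,
$$\Pr_{\mathcal D}[p_\mu\ge\tfrac12]\le\frac{|\{i:p_\mu(z_i)>\frac14\}|}m+C\Big(\mathfrak R+\sqrt{\frac{\log(2/\delta)}m}\Big).$$
The left side is at least the error of $\bar\mu$, and the first term on the right is at most $\alpha^{\rm samp}(\mu)$. □
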